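# SHARP CONDITIONS FOR THE BI-LEVEL ORACLE PROPERTY OF COMPOSITE BRIDGE REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Composite bridge regression selects both groups of predictors and individual predictors within groups. Its oracle property is known for full rank designs whose dimension $d$ grows like a small power of the sample size $n$. We study its global minimizer without a rank restriction, assuming a restricted eigenvalue condition and signals strong enough to make the penalty bias small. Each irrelevant predictor has an explicit entry threshold $t_k$. For uncorrelated errors and arbitrarily overlapping groups, the probability of a selection error is at most $\min(1,\sum_k t_k^{-2})+o(1)$. For orthogonal designs this is the exact worst case. For sub-Gaussian errors, under conditions on the sizes, penalties and overlap of the groups, selection is consistent when $\max_i\sqrt{2\log i}/t_{(i)}$ is bounded by a constant below 1. The constant 1 is sharp for Gaussian errors and weakly correlated columns. For a fixed signal, equally weighted disjoint groups, bounded sparse eigenvalues and Gaussian errors, we obtain necessary and sufficient conditions for the oracle property. When both bridge exponents equal $1/2$, the earlier requirement $d=o(n^{1/3})$ is replaced by $\log d=o(n^{3/7})$ together with group sizes $o(n^{3/4})$.

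*Key words and phrases.* Bi-level variable selection, composite penalization, oracle property, overlapping groups, sharp threshold.

## 1. Introduction

Predictors often come in groups of which only some members matter. An imaging feature may be recorded at several anatomical locations, and a gene may belong to several pathways. One then wishes to identify the relevant groups and the relevant variables within them. In such studies the predictors can far outnumber the subjects.

For a study of lung airway measurements, Chen et al. (2016) introduced composite bridge regression. It composes an outer bridge penalty of exponent $\gamma$ with an inner one of exponent $\mu$. Extending the theory of the bridge and the group bridge [Knight and Fu (2000), Huang, Horowitz and Ma (2008), Huang et al. (2009)], they proved a bi-level oracle property for full rank designs with $d=o(n^{(1-\mu)/(2-\mu)})$. They left the high-dimensional theory of composite penalties open.

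The closest high-dimensional results concern other estimators. Zhang (2010) proved selection consistency of the minimax concave penalty at the universal level $\sqrt{2\log d}$. Zhang and Zhang (2012) analyzed global minimizers for coordinatewise concave penalties through a null-consistency condition. Hu et al. (2017) gave estimation bounds for group penalties with a convex inner norm. For bi-level sparsity, Cai, Zhang and Zhou (2022) found the optimal estimation rates. Liu et al. (2025) proved oracle properties of iterative hard thresholding at the optimal order of signal strength, for disjoint groups, sub-Gaussian errors and a two-sided isometry condition. To our knowledge, no necessary and sufficient conditions have been given for the composite bridge.

We show that its selection behavior is governed by the thresholds at which single irrelevant variables would enter the model. Under a condition on the design and the signal strength, these thresholds bound the error probability for uncorrelated errors. Under further conditions on the groups, they give a sufficient penalty level for sub-Gaussian errors. Both bounds allow overlapping groups, lose no factor through correlation among the predictors, and have the best possible constant. For fixed signals, equally weighted disjoint groups and well-conditioned designs, we then determine exactly which dimensions permit the oracle property.

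Several tools are borrowed. Threshold levels and null consistency come from Zhang and Zhang (2012). Our sub-Gaussian proof uses Maurey's sampling argument [Pisier (1981)] with description lengths, as in Barron et al. (2008). Its one-coordinate version is the equivalence of the hard thresholding and $\ell_0$ penalties [Soubies, Blanc-Féraud and Aubert (2015)]. The additional ingredient is a supporting hyperplane inequality. Combined with a greedy covering of Vitali type, it handles overlapping composite penalties without loss in the constant.

Section 2 introduces the thresholds. Section 3 explains the results and works out two examples, and Section 4 discusses their limits. The formal statements are collected in the Appendix, and their proofs follow in the Supplementary Material.

## 2. Composite bridge regression and its entry thresholds

**2.1. *Model and estimator.*** Let $y=X\beta_0+\varepsilon$, where $X$ is a deterministic $n\times d$ matrix with columns of length $\sqrt n$. We write $\|\cdot\|$ for the Euclidean norm. Throughout, $\xi=\varepsilon/\sigma$ satisfies $E\xi=0$ and $E\xi\xi'\preceq I$. The errors are *uncorrelated* if $E\xi\xi'=I$, *sub-Gaussian* if $Ee^{v'\xi}\le e^{\|v\|^2/2}$ for all $v$, and *Gaussian* if $\xi\sim N(0,I)$.

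The groups $A_1,\dots,A_J$ cover $\{1,\dots,d\}$, and each variable lies in at most $c_n^*$ of them. Fix $\mu,\gamma\in(0,1)$ and put $q=\mu\gamma$. For deterministic $\lambda_n,c_j>0$, the estimator $\hat\beta$ is a global minimizer of

$$\|y-X\beta\|^2+\lambda_n\sum_{j=1}^Jc_j\Big(\sum_{k\in A_j}|\beta_k|^\mu\Big)^\gamma. \tag{2.1}$$

Let $S$ be the support of $\beta_0$, $s=|S|$ and $N=S^c$. Both sets are assumed nonempty. The groups meeting $S$ are numbered $j\le J_1$, and the others are *null*. A group meeting both $S$ and $N$ is *mixed*.

Let $\mathcal E_n$ be the event that every minimizer of (2.1) has the same sign vector as $\beta_0$. Let $\tilde\beta$ be the least squares estimator supported on $S$. The *bi-level oracle property* means that $P(\mathcal E_n)\to1$ and $\sqrt n\|\hat\beta-\tilde\beta\|\to0$ in probability.

**2.2. *Entry thresholds.*** Put $Z=X/\sqrt n$, with columns $z_k$, and $\theta=\sqrt n\beta/\sigma$. After dividing (2.1) by $\sigma^2$, the penalty is

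$$p(\theta)=\sum_ja_j\|\theta_{A_j}\|_\mu^q,\qquad a_j=\lambda_nc_j\sigma^{q-2}n^{-q/2}.$$

Write $V_j=\|\theta_{0A_j}\|_\mu^\mu$ and $R_j(b)=\sum_{k\in A_j\cap N}|b_k|^\mu$. Giving the irrelevant variables coefficients $b\in\mathbb R^N$ raises the penalty at $\theta_0$ by

$$Q(b)=\sum_jQ_j(b),\qquad Q_j(b)=a_j\{(V_j+R_j(b))^\gamma-V_j^\gamma\}.$$

With $1_k$ the $k$th coordinate vector, the *entry threshold* of $k\in N$ is

$$t_k=\inf_{x>0}\frac{x^2+Q(x1_k)}{2x}. \tag{2.2}$$

Order the thresholds as $t_*=t_{(1)}\le t_{(2)}\le\cdots$. If $Q(x1_k)=ax^r$ with $0<r<1$, elementary calculus gives

$$\chi(r)\,t_k^{2-r}=a,\qquad \chi(r)=\max_{x>0}\frac{2x-x^2}{x^r}=\frac2{2-r}\Big(\frac{2-2r}{2-r}\Big)^{1-r}\le2. \tag{2.3}$$

These one-dimensional quantities control the penalty in every direction.

**PROPOSITION 2.1.** *Let $\bar Q=\sum_if_i\ge Q$, where each $f_i$ is a concave nondecreasing function of $(|b_k|,k\in I_i)$ with $f_i(0)=0$. For every $b$ there are $\nu_i\ge0$ such that, with $\bar\nu_k=(\sum_{i:k\in I_i}\nu_i^2)^{1/2}$,*

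$$\bar Q(b)\ge\sum_i\nu_i^2+2\sum_{k\in N}(t_k-\bar\nu_k)_+|b_k|.$$

To prove this, consider nonnegative vectors $x$ supported on the support of $b$. The vector $|b|$ lies in the relative interior of that set, so $f_i$ has an affine majorant $\nu_i^2+2\sum_{k\in I_i}\omega_{ik}x_k$ with equality at $|b|$. The intercept is nonnegative because $f_i(0)=0$, and the slopes are nonnegative by monotonicity. Put $\omega_k=\sum_i\omega_{ik}$. If $b_k\ne0$, then $Q(x1_k)\le\bar\nu_k^2+2\omega_kx$ for all $x>0$, and (2.2) gives $t_k\le\bar\nu_k+\omega_k$. The proposition follows from $\bar Q(b)=\sum_i\nu_i^2+2\sum_k\omega_k|b_k|$.

**2.3. *A noise statistic and three indices.*** Let $\Pi$ be the orthogonal projection on the column space of $Z_S$. Let $W=(I-\Pi)Z_N$, with columns $w_k$. Define

$$H(b)=\|Wb\|^2+Q(b),\qquad \Gamma_n=\sup_{b\ne0}\frac{2\xi'Wb}{H(b)}.$$

The inequality $\Gamma_n\le1$ is null consistency for the problem that remains once the relevant variables are fitted. We bound $\Gamma_n$ through

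$$T_n=\sum_{k\in N}t_k^{-2},\qquad \Psi_n=\max_{i\le|N|}\frac{\sqrt{2\log i}}{t_{(i)}},\qquad \Delta_j=r_j^{1-\gamma}\ell_j^{\gamma-q/2}.$$

Here $K_j=|A_j\cap N|$, $r_j=\min(K_j,n)$ and $\ell_j=\log(eK_j/r_j)$, with $\Delta_j=0$ if $K_j=0$. None of the three indices depends on the design. The form of $\Psi_n$ is familiar from maxima of Gaussian variables with unequal variances [van Handel (2017)].

## 3. Theoretical properties and their consequences

**3.1. *Theoretical properties.*** The general results assume Condition B1 of the Appendix. It requires a restricted eigenvalue bound, signals above the noise level, and a penalty bias that is small relative to the signals and the thresholds. Theorem A.1 shows that selection then succeeds or fails according to whether $\Gamma_n$ is below or above 1, up to an arbitrarily small margin.

For uncorrelated errors, Theorem A.2 bounds the error probability by $T_n+o(1)$, with no restriction on overlap. For orthogonal designs the worst error probability is $\min(1,T_n)+o(1)$.

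For sub-Gaussian errors there are two sources of false selection. A single variable may cross its threshold, which is excluded by $\limsup\Psi_n<1$. Many variables of one group may also enter together and share the concave outer penalty, which is excluded by $a_j\ge M\Delta_j$ for a constant $M$. Under the additional Condition B2, Theorem A.3 shows that these two requirements suffice. For Gaussian errors and suitable sparse eigenvalues, Theorem A.4 shows that the first is sharp in its constant. It also shows that the second is sharp in order for groups without overlap. Theorem A.5 describes the nonzero estimates, and Theorem A.6 converts the results into growth rates for a fixed signal.

By Proposition A.1(a), our results contain the selection theorem of Chen et al. (2016, Theorem A.3) when the groups cover all variables and the norms $\|\beta_{0A_j}\|_\mu$ are bounded. Their conditions on largest eigenvalues are not needed. Some control of these norms is indispensable, although it is not listed there. To see this, take two orthogonal predictors in one group, Gaussian errors, $\lambda_n=\sqrt n$ and $\beta_{02}=0$. If $\beta_{01}\to\infty$ fast enough, then $t_2\to0$ and the second predictor is selected with probability tending to one.

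**3.2. *Examples.*** Both examples have a fixed signal, as in Condition B3. Let $d_0$ be the number of variables in null groups, $d_1=|N|-d_0$ and $K=\max_jK_j$.

EXAMPLE 1 (Equal weights). Assume also B4, so that the groups are disjoint and equally weighted. For Gaussian errors, Theorem A.6(b) shows that some $\lambda_n$ gives the oracle property if and only if $\log d=o(n^{(1-q)/(2-q)})$ and

$$\begin{cases}K=o\big(n^{(1-q)/(2-2\gamma)}\big),&\text{if }\gamma(2-\mu)\le1,\\ \log K=o\big(n^{1-1/\{\gamma(2-\mu)\}}\big),&\text{if }\gamma(2-\mu)>1.\end{cases}$$

Thus groups larger than the sample are admissible exactly when $\gamma(2-\mu)>1$. Table 1 gives the rates for the exponents used by Chen et al. (2016).

TABLE 1. *Dimensions permitting the bi-level oracle property for $\mu=\gamma=1/2$. The last two rows assume B3–B4. Necessity in the second row also assumes that $Z'Z$ has bounded eigenvalues.*

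| Result | Errors | Condition | Status |
|---|---|---|---|
| Chen et al. (2016) | Uncorrelated | $d=o(n^{1/3})$ | Sufficient |
| Theorem A.6(a) | Uncorrelated, worst case | $d_0=o(n^{3/7})$, $d_1=o(n^{1/3})$ | Necessary and sufficient |
| Theorem A.6(b) | Gaussian | $\log d=o(n^{3/7})$, $K=o(n^{3/4})$ | Necessary and sufficient |

EXAMPLE 2 (Size-adjusted weights). Take $c_j=|A_j|^{1-\gamma}$, as Chen et al. (2016) do, with relevant groups of bounded size. Then $\Delta_j/c_j$ is bounded. For sub-Gaussian errors, $\log d=o(n^{(1-q)/(2-q)})$ suffices for the oracle property. The null groups may have any sizes and bounded overlap.

## 4. Discussion

For sufficiently strong signals, the results settle the high-dimensional question of Chen et al. (2016) for their estimator. Three limitations remain.

First, as in that paper, the theory concerns global minimizers. We do not prove that the reweighted Lasso algorithm finds one. Second, the constant in the group size condition is not determined, and the condition need not be necessary for overlapping groups. Third, B1 requires stronger signals than the optimal order attained by the different procedure of Liu et al. (2025), and we claim no improvement in that respect.

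In the Gaussian setting of Example 1, the composite bridge itself cannot have the oracle property throughout the range $\log d=o(n)$. By Theorem A.6(c), least squares refitting of the selected model does have it for a suitable $\lambda_n$.

## APPENDIX: CONDITIONS AND FORMAL STATEMENTS

Let $\theta_*=\min_{k\in S}|\theta_{0k}|$, $p_0=p(\theta_0)$, and

$$g_k=|\theta_{0k}|^{\mu-1}\sum_{j:k\in A_j}a_jV_j^{\gamma-1}\quad(k\in S),\qquad G_n=\|g\|.$$

For a sequence $C_n\to\infty$, which may diverge arbitrarily slowly, define

$$\kappa_n=\inf\Big\{\frac{\|Zu\|^2}{\|u_S\|^2}:\ u_S\ne0,\ Q(u_N)\le C_n\min(G_n\|u_S\|,p_0)\Big\}. \tag{A.1}$$

This adapts the restricted eigenvalue of Bickel, Ritov and Tsybakov (2009) to the penalty. It is at least the smallest eigenvalue $\rho_n$ of $Z'Z$ and at most that of $Z_S'Z_S$.

Let $\phi_-(m)$ and $\phi_+(m)$ be the minimum and maximum of $\|Zu\|^2$ over unit vectors with at most $m$ nonzero entries. For a group with $K_j\ge1$, we also use the bound

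$$\|Zu\|^2\le\phi\|u\|^2\quad\text{if $u$ is supported on at most $r_j/\ell_j$ elements of }A_j\cap N. \tag{A.2}$$

The conditions are as follows.

**B1.** $\kappa_n>0$, $G_n=o(\kappa_n^{1/2}t_*)$, $G_n=o(\kappa_n\theta_*)$ and $s=o(\kappa_n\theta_*^2)$.

**B2.** $\log d\le n$, $c_n^*=o(t_*^2)$, and $a_jV_j^\gamma/\log(eJ_1)\to\infty$ uniformly over the mixed groups.

**B3.** $\sigma$, $\beta_{0S}$, $J_1$ and the sets $A_j\cap S$ are fixed. All $c_j\ge1$, while $c_n^*$ and $\max_{j\le J_1}c_j$ are bounded. For a constant $\phi$ and some $m_n\to\infty$, $\phi_-(m_n)\ge1/\phi$.

**B4.** The groups are disjoint, all $c_j=1$, $\phi_+(m_n)\le\phi$, and (A.2) holds whenever $K_j\ge1$.

Conditions B1–B2 allow the support and the coefficients to change with $n$. Conditions B3–B4 are used only in Theorem A.6. By standard singular value bounds, their eigenvalue requirements hold with probability tending to one for normalized i.i.d. Gaussian designs with $\log d=o(n)$.

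**PROPOSITION A.1.** *Suppose that $\sigma$ is fixed, all $c_j\ge1$, and $c_n^*$ and $\max_j\|\beta_{0A_j}\|_\mu$ are bounded.*

(a) *If $G_n^2=O(\rho_nd)$ and $\lambda_nn^{-\mu/2}(\rho_n/d)^{1-\mu/2}\to\infty$, then B1 holds and $T_n\to0$. These two assumptions follow from Conditions A2 and A3$^*$ of Chen et al. (2016).*

(b) *Suppose that $\max_{j\le J_1}c_j$ and $\max_{k\in S}1/|\beta_{0k}|$ are bounded, $s=o(n)$, and $s(\lambda_n/n)^{2(1-\mu)/(2-\mu)}\to0$. If $\phi_-(m_n)$ is bounded away from zero for some $m_n$ with $m_n/s^{1/\{\gamma(1-\mu)\}}\to\infty$, then B1 holds for a suitable $C_n$.*

**THEOREM A.1** (Selection Criterion). *Assume B1 and fix $\delta\in(0,1/2)$. Uniformly over the error laws,*

$$P(\Gamma_n\le1-\delta)-o(1)\le P(\mathcal E_n)\le P(\Gamma_n\le1+\delta)+o(1).$$

*For Gaussian errors, $\operatorname{Var}(\Gamma_n)\le t_*^{-2}$. If also $t_*\to\infty$, then $P(\mathcal E_n)$ tends to one when $\limsup E\Gamma_n<1$ and to zero when $\liminf E\Gamma_n>1$.*

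**THEOREM A.2** (Uncorrelated Errors). *For every design and grouping, $E\Gamma_n^2\le T_n$. Under B1,*

$$\min(1,\upsilon_nT_n)-o(1)\le\sup P(\mathcal E_n^c)\le\min(1,T_n)+o(1).$$

*The supremum is over all laws of uncorrelated errors. Here $\upsilon_n=\min_k\|w_k\|^4/\lambda_{\max}(W'W)$, read as zero if $W=0$. For orthogonal designs $\upsilon_n=1$.*

**THEOREM A.3** (Sub-Gaussian Errors). *For each $\psi\in(0,1)$ there is a constant $M=M(\psi,\mu,\gamma)$ with the following property. Suppose that the errors are sub-Gaussian and B1–B2 hold. If, for all large $n$, $\Psi_n\le\psi$ and $a_j\ge M\Delta_j$ for every $j$, then $P(\mathcal E_n)\to1$.*

**THEOREM A.4** (Necessity). *Suppose that the errors are Gaussian, B1 holds and $t_*\to\infty$. Then $P(\mathcal E_n)\to0$ in each of the following cases.*

(a) *$\liminf\Psi_n>1$, and some integers $m_n$ satisfy $s\phi_+(m_n)=o(m_n)$ and $\log m_n=o(t_*^2)$.*

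(b) *$\log d\le n$ and $\phi_-(s+2)\ge1/\phi$ for a constant $\phi$. Some group $j=j_n$ with $K_j\ge1$ shares no irrelevant variable with another group, satisfies (A.2), and has $a_j\le M_0\Delta_j$. Here $M_0=M_0(\phi)>0$ is a sufficiently small constant.*

**THEOREM A.5** (Asymptotic Expansion). *Suppose that B1 holds and $P(\mathcal E_n)\to1$. With $\bar g_k=g_k\operatorname{sgn}(\beta_{0k})$,*

$$\sqrt n(\hat\beta_S-\tilde\beta_S)=-\tfrac12\sigma q\,(Z_S'Z_S)^{-1}\{\bar g+o_P(G_n)\},$$

*where the remainder is measured in Euclidean norm.*

**THEOREM A.6** (Sharp Rates for a Fixed Signal). *Assume B3.*

(a) *Some sequence $\lambda_n$ gives the bi-level oracle property for every sequence of uncorrelated error laws if*

$$d_0=o(n^{(1-q)/(2-q)}),\qquad d_1=o(n^{(1-\mu)/(2-\mu)}).$$

*Both conditions are necessary if B4 holds and $\lambda_{\max}(Z'Z)$ is bounded.*

(b) *For sub-Gaussian errors, some sequence $\lambda_n$ gives the bi-level oracle property if*

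$$\log d=o(n^{(1-q)/(2-q)}),\qquad \max_j\Delta_j/c_j=o(n^{(1-q)/2}).$$

*Both conditions are necessary if B4 holds and the errors are Gaussian.*

(c) *For sub-Gaussian errors and $\log d=o(n)$, some sequence $\lambda_n$ gives $P(\mathcal E_n)\to1$.*

(d) *Assume B4, Gaussian errors and $\log d\le n$. Suppose that $\lambda_n=o(n)$ and $n^{\mu/2}+n^{q/2}\max_j\Delta_j=o(\lambda_n)$. Let $\lambda_n^*$ be the largest of*

$$\chi(q)\,\sigma^{2-q}n^{q/2}(2\log d_0)^{1-q/2}\qquad(\text{omitted if }d_0=0)$$

*and, over the mixed groups $j$,*

$$\gamma^{-1}\chi(\mu)\,\sigma^{2-\mu}n^{\mu/2}\|\beta_{0A_j}\|_\mu^{\mu(1-\gamma)}(2\log K_j)^{1-\mu/2}.$$

*Then $P(\mathcal E_n)\to1$ if $\limsup\lambda_n^*/\lambda_n<1$, and $P(\mathcal E_n)\to0$ if $\liminf\lambda_n^*/\lambda_n>1$.*

## SUPPLEMENTARY MATERIAL: PROOFS

We write $\theta=(\vartheta,b)$ for the parts on $S$ and $N$, and drop the subscript from $G_n$ and $\kappa_n$. The letters $c$ and $C$ denote positive constants.

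### S.1. Preliminary inequalities

For $t,x\ge0$, let

$$h_t(x)=t^2-(t-x)_+^2=\min_{\nu\ge0}\{\nu^2+2(t-\nu)_+x\}.$$

The second form gives $h_{ct}\le ch_t$ for $c\le1$. Proposition 2.1 with $f_j=Q_j$ shows that for each $b$ there is $\nu\ge0$ such that

$$Q(b)\ge\nu^2+2\sum_k(t_k-\nu)_+|b_k|\ge h_{t_*}(\|b\|_1). \tag{S.1}$$

Since $\|Wb\|\le\|b\|_1$, it follows that $H(b)\ge2t_*\|Wb\|$. Hence $\Gamma_n$ is a $1/t_*$-Lipschitz function of $\xi$. Taking $b$ proportional to $1_k$ gives

$$\Gamma_n\ge|w_k'\xi|/t_k. \tag{S.2}$$

We also use the elementary fact that, for $V\ge0$,

$$\{(V+R)^\gamma-V^\gamma\}/R^\gamma\ \text{ is nondecreasing in }R>0. \tag{S.3}$$

Call $\vartheta$ *$\eta$-close* if $|\vartheta_k-\theta_{0k}|\le\eta|\theta_{0k}|$ for all $k\in S$.

**LEMMA S.1.** *Let $\vartheta$ be $\eta$-close with $\eta\le1/2$. For all $b\in\mathbb R^N$ and $v\in\mathbb R^S$:*

(a) $(1-\eta)Q(b)\le p(\vartheta,b)-p(\vartheta,0)\le(1+2\eta)Q(b)$;

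(b) $|p(\vartheta+v,b)-p(\vartheta,b)|\le2G\|v\|$;

(c) $-2p_0\le p(\vartheta+v,b)-p(\vartheta,b)\le p(v,0)$.

PROOF. The sum $V_j'=\sum_{k\in A_j\cap S}|\vartheta_k|^\mu$ lies between $(1-\eta)V_j$ and $(1+\eta)V_j$. So the ratio of $(V_j'+x)^{\gamma-1}$ to $(V_j+x)^{\gamma-1}$ lies between $(1+\eta)^{-1}$ and $(1-\eta)^{-1}$. Integrating over $0<x<R_j(b)$ gives (a).

For $x>0$, $x'\ge0$ and $0<r<1$, we have $|x'^r-x^r|\le x^{r-1}|x'-x|$. Applying this with $r=\gamma$ and then $r=\mu$ bounds the left side of (b) by $(1-\eta)^{q-1}\sum_kg_k|v_k|\le2G\|v\|$.

Part (c) follows from the subadditivity and monotonicity of $p$, together with $p(\vartheta,0)\le2p_0$. □

Let $\Omega=(Z_S'Z_S)^{-1}Z_S'Z_N$, so that $Z_Nb=Z_S\Omega b+Wb$. The next lemma bounds the cost of refitting the relevant variables.

**LEMMA S.2.** *Under B1 there is $\zeta_n\to0$ such that $G\|\Omega b\|\le\zeta_nH(b)$ whenever $Q(b)\le C_np_0$, and $p(\Omega b,0)\le3\zeta_nH(b)$ for all other $b$.*

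PROOF. Take $\zeta_n=\max\{1/C_n,\,G/(\kappa^{1/2}t_*)\}$. For $Q(b)\le C_np_0$ there are three cases.

- If $H(b)<t_*^2$, then (S.1) gives $\|b\|_1\le H(b)/t_*$. The columns of $\Omega$ have norm at most $\kappa^{-1/2}$, so the claim follows.
- If $Q(b)>C_nG\|\Omega b\|$, then $G\|\Omega b\|\le H(b)/C_n$.
- Otherwise, (A.1) applied to $u=(-\Omega b,b)$ gives $\kappa^{1/2}\|\Omega b\|\le\|Wb\|\le H(b)^{1/2}\le H(b)/t_*$.

If $Q(b)>C_np_0$, choose $x\in(0,1)$ with $Q(xb)=C_np_0$. By (S.3), $H(xb)\le x^qH(b)$. Monotonicity, Lemma S.1(b) and the first part give

$$x^qp(\Omega b,0)\le p(|\theta_{0S}|+|x\Omega b|,0)\le p_0+2G\|x\Omega b\|\le3\zeta_nH(xb).$$

Dividing by $x^q$ completes the proof. □

### S.2. Proofs of Theorems A.1 and A.5

Write the rescaled oracle estimator as $\tilde\theta=(\tilde\vartheta,0)$. Up to an additive constant, the rescaled objective is

$$F(\vartheta,b)=\|Z_S(\vartheta+\Omega b-\tilde\vartheta)\|^2+\|Wb\|^2-2\xi'Wb+p(\vartheta,b).$$

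Its first two terms sum to $\|Z(\theta-\tilde\theta)\|^2$.

Put $\eta=\delta/4$. Since $E\|\tilde\vartheta-\theta_{0S}\|^2\le s/\kappa=o(\theta_*^2)$, the vector $\tilde\vartheta$ is $\eta/2$-close with probability tending to one, uniformly over the error laws. We work on this event and take $n$ large.

*Localization.* Let $\hat\theta=(\hat\vartheta,\hat b)$ be a minimizer, and suppose that $\Gamma_n\le1-\delta$ or $\hat b=0$. In either case $2\xi'W\hat b\le(1-\delta)H(\hat b)$. For $u=\hat\theta-\tilde\theta$, Lemma S.1 at $\tilde\vartheta$ gives

$$0\ge F(\hat\theta)-F(\tilde\theta)\ge\|Zu\|^2-(1-\delta)H(\hat b)+(1-\eta)Q(\hat b)-2\min(G\|u_S\|,p_0).$$

As $\|W\hat b\|\le\|Zu\|$, this implies

$$\|Zu\|^2+Q(\hat b)\le(4/\delta)\min(G\|u_S\|,p_0).$$

Thus $Q(\hat b)\le C_np_0$, and (A.1) yields

$$\|u_S\|\le4G/(\delta\kappa)=o(\theta_*). \tag{S.4}$$

In particular, $\hat\vartheta$ is $\eta$-close and has the correct signs.

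*Sufficiency.* If $\Gamma_n\le1-\delta$, Lemmas S.1 and S.2 give

$$\begin{aligned}0&\ge F(\hat\vartheta,\hat b)-F(\hat\vartheta+\Omega\hat b,0)\\&\ge\|W\hat b\|^2-(1-\delta)H(\hat b)+(1-\eta)Q(\hat b)-2G\|\Omega\hat b\|\\&\ge(\delta-\eta-2\zeta_n)H(\hat b).\end{aligned}$$

Hence $\hat b=0$, and $\mathcal E_n$ occurs.

*Necessity.* Suppose that $\hat b=0$, and let $b$ be arbitrary. Use Lemma S.1(b) if $Q(b)\le C_np_0$, and Lemma S.1(c) otherwise. With Lemmas S.1(a) and S.2, this gives

$$0\le F(\hat\vartheta-\Omega b,b)-F(\hat\vartheta,0)\le-2\xi'Wb+(1+2\eta+3\zeta_n)H(b).$$

Therefore $\Gamma_n\le1+\delta$.

By the Gaussian Poincaré inequality, an $L$-Lipschitz function of a standard Gaussian vector has variance at most $L^2$. This and Chebyshev's inequality complete the proof of Theorem A.1.

On $\mathcal E_n$, stationarity in $\vartheta$ reads

$$2Z_S'Z_S(\hat\vartheta-\tilde\vartheta)+\nabla_Sp(\hat\vartheta,0)=0. \tag{S.5}$$

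By (S.4) and B1, $\max_{k\in S}|\hat\vartheta_k/\theta_{0k}-1|=o_P(1)$. Thus $\partial_kp(\hat\vartheta,0)=q\bar g_k\{1+o_P(1)\}$ uniformly in $k\in S$. This proves Theorem A.5. □

### S.3. Proof of Theorem A.2

Order $N$ so that $t_k$ is nondecreasing. Apply the Gram–Schmidt process to the $w_k$, obtaining mutually orthogonal vectors $f_k$ of norm one or zero. Put

$$\Xi^2=\sum_k(f_k'\xi)^2/t_k^2,\qquad \mathcal D_\nu=\sum_k(t_k-\nu)_+f_kf_k'.$$

Then $E\Xi^2\le T_n$, and the Cauchy–Schwarz inequality gives $\xi'Wb\le\Xi\|\mathcal D_0Wb\|$. The vector $w_k$ lies in the span of $\{f_l:l\le k\}$, so $\|\mathcal D_\nu w_k\|\le(t_k-\nu)_+$. With $\nu$ from (S.1),

$$2\|\mathcal D_0Wb\|\le2\nu\|Wb\|+2\|\mathcal D_\nu Wb\|\le\|Wb\|^2+\nu^2+2\sum_k(t_k-\nu)_+|b_k|\le H(b).$$

Hence $\Gamma_n\le\Xi$. Markov's inequality and Theorem A.1, with $\delta\downarrow0$, give the upper bound.

The lower bound uses an extremal law of the kind found in multivariate Chebyshev inequalities [Marshall and Olkin (1960)]. Assume $\upsilon_n>0$, and set

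$$\pi_k=(1+2\delta)^{-2}t_k^{-2}\min(\upsilon_n,1/T_n),\qquad \pi=\sum_k\pi_k<1.$$

Let $\xi$ equal each of $\pm(1+2\delta)t_kw_k/\|w_k\|^2$ with probability $\pi_k/2$. These atoms contribute a second moment matrix $\Sigma_0\preceq WW'/\lambda_{\max}(W'W)\preceq I$. With the remaining probability, draw $\xi$ from $N(0,(I-\Sigma_0)/(1-\pi))$.

The resulting errors are uncorrelated. By (S.2), $\Gamma_n\ge1+2\delta$ with probability at least $\pi=(1+2\delta)^{-2}\min(1,\upsilon_nT_n)$. Apply Theorem A.1 and let $\delta\downarrow0$. □

### S.4. Proof of Theorem A.3

Choose $\alpha\in(1/2,1)$ with $\alpha^9>\psi^2$, and put $\xi^*=\xi/\alpha$. By Theorem A.1 it suffices to show that $\Gamma_n\le\alpha$ with probability tending to one. That event is equivalent to

$$2\xi^{*\prime}Wb-\|Wb\|^2\le Q(b)\quad\text{for all }b. \tag{S.6}$$

**Step 1: a union bound over subspaces.** An *item* is a subspace $\mathcal V\subset\mathbb R^n$ together with a price $D\ge0$. Its *weight* is

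$$(1-\alpha)^{-\dim\mathcal V/2}\exp(-\alpha^3D/2).$$

Let $\Pi_{\mathcal V}$ be the projection on $\mathcal V$, and let $\zeta$ be a standard Gaussian vector independent of $\xi$. As in Hsu, Kakade and Zhang (2012),

$$Ee^{\alpha\|\Pi_{\mathcal V}\xi\|^2/2}=Ee^{\sqrt\alpha\,\zeta'\Pi_{\mathcal V}\xi}\le Ee^{\alpha\|\Pi_{\mathcal V}\zeta\|^2/2}=(1-\alpha)^{-\dim\mathcal V/2}.$$

So the weight bounds $P(\|\Pi_{\mathcal V}\xi^*\|^2>D)$.

Items are added by summing their subspaces and their prices. The weight of a sum is at most the product of the weights. Consider a finite dictionary of items with total weight $\varpi$. Outside an event of probability at most $e^\varpi-1$,

$$\|\Pi_{\mathcal V}\xi^*\|^2\le D\quad\text{for every sum $(\mathcal V,D)$ of dictionary items}. \tag{S.7}$$

Repeated items are allowed in the sum, because repetition only raises the price.

A *representation* of $b$ is a random sum $(\mathcal V,D)$ of items together with a random vector $U\in\mathcal V$ such that $E_*U=Wb$. Here $E_*$ averages over auxiliary randomness only. The *cost* of the representation is $E_*\|U-Wb\|^2+E_*D$. Independent representations can be added, and their costs add.

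On the event (S.7), we have $2\xi^{*\prime}U-\|U\|^2\le D$. Taking $E_*$ bounds the left side of (S.6) by the cost. It therefore suffices to find a dictionary with $\varpi\to0$ in which every $b$ has a representation of cost at most $Q(b)$.

**Step 2: one group.** Put $\Lambda=\alpha^{-3}\{4-\log(1-\alpha)\}$. For $K_j\ge1$, let $\mathcal F_j$ consist of the following items:

- the zero subspace, at price zero;
- $\operatorname{span}\{w_k:k\in I\}$ for each nonempty $I\subset A_j\cap N$, at price $\Lambda|I|\log(eK_j/|I|)$;
- $\operatorname{span}\{w_k:k\in A_j\cap N\}$, at price $\Lambda r_j$.

Since $\binom Km\le(eK/m)^m$, the total weight of $\mathcal F_j$ is at most $1+\sum_{m\ge1}e^{-m}+e^{-2}<2$.

**LEMMA S.3.** *Every $b$ supported on $A_j\cap N$ has a representation by a single random item of $\mathcal F_j$ with cost at most $\Lambda_1\Delta_jR_j(b)^\gamma$, where $\Lambda_1=(1+2\Lambda)/(1-\gamma)$.*

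PROOF. Drop the index $j$ and assume $b\ne0$. Put $x=R(b)\ell^{1-\mu/2}/r$, so that $\Delta R(b)^\gamma=rx^\gamma$. If $x\ge1$, use the last item with $U=Wb$.

If $x<1$, put $\bar\ell=\ell+\log(1/x)$. Include each $k$ in a random set $I$ independently, with probability $\pi_k=\min(1,|b_k|\bar\ell^{-1/2})$. Let $U=\sum_{k\in I}w_kb_k/\pi_k$. Then

$$E_*|I|\le\bar m:=R(b)\bar\ell^{-\mu/2}\le r,\qquad E_*\|U-Wb\|^2\le\bar\ell\bar m.$$

Moreover,

$$\log(eK/\bar m)=\bar\ell+(1-\mu/2)\log\ell+(\mu/2)\log\bar\ell\le2\bar\ell.$$

The function $m\log(eK/m)$ is concave and increasing on $[0,K]$. By Jensen's inequality, the cost is at most $(1+2\Lambda)\bar\ell\bar m$. Finally,

$$\bar\ell\bar m=rx(\bar\ell/\ell)^{1-\mu/2}\le rx\{1+\log(1/x)\}\le rx^\gamma/(1-\gamma).\qquad\square$$

**Step 3: the dictionary.** For $l\in N$, let $\mathcal N(l)$ consist of $l$ and all variables that share a null group with $l$. This relation is symmetric. Put

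$$\epsilon_0=\frac{(2-\alpha)^\gamma-1}{(1-\alpha)^\gamma},\qquad \epsilon_1=\tfrac12\epsilon_0(1-\alpha)^\gamma.$$

The dictionary has two types of items.

- *Type I.* Choose $l\in N$, a variable $k\in\mathcal N(l)$, and one item of $\mathcal F_j$ for each null group containing $k$. Add these items to $(\operatorname{span}\{w_k\},\alpha^4t_l^2)$.
- *Type II.* Choose a mixed group $j$ and an item of $\mathcal F_j$, and raise its price by $\epsilon_1a_jV_j^\gamma$.

The Type II weights sum to at most $2\sum_{j\text{ mixed}}\exp(-\alpha^3\epsilon_1a_jV_j^\gamma/2)$, which tends to zero by B2.

For Type I, note that $\log d\le n$ gives $1\le\ell_j\le r_j$ when $n\ge3$. Let $\iota=(1-\gamma)/(1-q/2)\in(0,1)$ and take $M\ge2$. If $l$ lies in the null group $j$, then (2.3) gives $2t_l^{2-q}\ge a_j\ge M\Delta_j$. Consequently,

$$\log K_j\le\log r_j+\ell_j\le(1+1/\iota)r_j^\iota\ell_j^{1-\iota}=(1+1/\iota)\Delta_j^{2/(2-q)}\le\frac{2(1+1/\iota)}M\,t_l^2.$$

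For large $M$, this gives $|\mathcal N(l)|\le c_n^*\exp\{(\alpha^7-\alpha^8)t_l^2/2\}$. Since $c_n^*=o(t_*^2)$, for large $n$ the Type I weights sum to at most

$$\sum_l\frac{|\mathcal N(l)|\,2^{c_n^*}}{\sqrt{1-\alpha}}e^{-\alpha^7t_l^2/2}\le\sum_le^{-\alpha^9t_l^2/2}\le\sum_{i\ge1}\min\{i^{-\alpha^9/\psi^2},e^{-\alpha^9t_*^2/2}\}.$$

The last sum tends to zero by dominated convergence. Thus $\varpi\to0$.

**Step 4: heavily filled mixed groups.** Fix $b$. Let $\mathcal J$ be the set of mixed groups with $R_j(b)>(1-\alpha)V_j$. Write $b=b'+b''$, where $b''$ is the restriction of $b$ to the union of these groups.

Assign each coordinate of $b''$ to one group in $\mathcal J$ that contains it. Represent each resulting piece by Lemma S.3, using Type II items. If $M\ge2\Lambda_1/\epsilon_0$, the cost for group $j$ is at most

$$\Lambda_1\Delta_jR_j(b)^\gamma+\epsilon_1a_jV_j^\gamma\le\epsilon_0a_jR_j(b)^\gamma\le Q_j(b),$$

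where the last inequality follows from (S.3).

To treat $b'$, linearize the outer penalty of the relevant groups:

$$\bar Q(x)=\sum_{j>J_1}Q_j(x)+\sum_{j\le J_1}\gamma a_jV_j^{\gamma-1}R_j(x)\ge Q(x).$$

For $V>0$ and $R\le(1-\alpha)V$, we have $(V+R)^\gamma-V^\gamma\ge\alpha\gamma V^{\gamma-1}R$. Also $R_j(b')=0$ for $j\in\mathcal J$. Hence

$$Q(b)\ge\alpha\bar Q(b')+\sum_{j\in\mathcal J}Q_j(b).$$

It remains to represent $b'$ at cost at most $\alpha\bar Q(b')$.

**Step 5: covering.** The function $\bar Q$ is a sum of terms, each depending on one null group or on one coordinate. Apply Proposition 2.1 to this decomposition at $b'$.

Partition the support of $b'$ greedily. Choose a remaining variable $k_i$ with the largest $\bar\nu_k$. Let $\mathcal B_i$ be the set of remaining variables in $\mathcal N(k_i)$, remove it, and repeat.

No term of $\bar Q$ involves two of the centers $k_i$. Also $\bar\nu_k\le\bar\nu_{k_i}$ for all $k\in\mathcal B_i$. Let $l_i$ minimize $t_l$ over $\mathcal B_i$, and put $x_i=\|b'_{\mathcal B_i}\|_1$. Proposition 2.1 gives

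$$\bar Q(b')\ge\sum_i\{\bar\nu_{k_i}^2+2(t_{l_i}-\bar\nu_{k_i})_+x_i\}\ge\sum_ih_{t_{l_i}}(x_i). \tag{S.8}$$

We now represent $b'_{\mathcal B_i}$. Put $\pi_i=\min\{1,x_i/(\alpha^2t_{l_i})\}$. With probability $1-\pi_i$, use $U=0$ and no item. With probability $\pi_i$, represent $b'_{\mathcal B_i}/\pi_i$ as follows. Keep coordinate $k_i$ exactly, distribute the other coordinates among the null groups containing $k_i$, and apply Lemma S.3 independently in these groups. This uses one Type I item, with indices $(l_i,k_i)$.

The cost is at most

$$x_i^2(\pi_i^{-1}-1)+\pi_i\alpha^4t_{l_i}^2+\Lambda_1\pi_i^{1-q}\sum_{j>J_1:\,k_i\in A_j}\Delta_jR_j(b')^\gamma.$$

The first two terms sum to $h_{\alpha^2t_{l_i}}(x_i)\le\alpha^2h_{t_{l_i}}(x_i)$. Each null group contains at most one center. By (S.8), the total cost is therefore at most $(\alpha^2+\Lambda_1/M)\bar Q(b')$. Taking $M\ge\Lambda_1/(\alpha-\alpha^2)$ completes the proof. □

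### S.5. Proof of Theorem A.4

We use the Sudakov–Fernique inequality [Vershynin (2018), Chapter 7] in the following form. If $v_1,\dots,v_L$ have pairwise distances at least $\epsilon$, then

$$E\max_iv_i'\xi\ge\epsilon\,\mathsf m_L/\sqrt2. \tag{S.9}$$

Here $\mathsf m_L$ is the expected maximum of $L$ independent standard normal variables. It satisfies $\mathsf m_L\ge c\sqrt{\log L}$ and $\mathsf m_L\sim\sqrt{2\log L}$. By Theorem A.1, it is enough to prove $\liminf E\Gamma_n>1$.

(a) Put $\delta_n^2=s\phi_+(m_n)/m_n\to0$. For a subspace $\mathcal V$ of dimension at most $s$, any $m_n$ columns satisfy $\sum_k\|\Pi_{\mathcal V}z_k\|^2\le s\phi_+(m_n)$. Hence fewer than $m_n$ columns have $\|\Pi_{\mathcal V}z_k\|>\delta_n$.

Let $i$ attain the maximum defining $\Psi_n$, so that $2\log i\ge t_*^2$ for large $n$. From the $i$ variables with the smallest thresholds, discard those with $\|\Pi z_k\|>\delta_n$. Then repeatedly select a remaining variable $k$ and remove all $l$ with $|z_k'z_l|>\delta_n$.

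This selects $L\ge i/m_n-1$ variables, so $\log L\sim\log i$. Their vectors $w_k$ have pairwise distances at least $\sqrt{2-2\delta_n}-2\delta_n$. By (S.2) and (S.9), $E\Gamma_n\ge\{1-o(1)\}\Psi_n$.

(b) Drop the index $j$, and let $m=\lfloor r/\ell\rfloor\ge r/(2\ell)$. Choose $m$ disjoint subsets of $A\cap N$, each of size $\lfloor K/m\rfloor$. Let $Y$ be the sum over these subsets of $\max_k(w_k'\xi)_+$.

Within each subset, the vectors $w_k$ and the zero vector are $\phi^{-1/2}$-separated. Their number is at least $\max(2,K/r)\ge e^{\ell/3}$. Thus (S.9) gives $EY\ge cm\sqrt{\ell/\phi}$.

Define $x$ by $x^{2-q}=am^{\gamma-1}$. Let $b$ equal $x$ at the maximizer in each subset whose maximum is positive, and zero elsewhere. Then $\xi'Wb=xY$. No other group penalizes these coordinates, so

$$H(b)\le\phi mx^2+am^\gamma x^q=(1+\phi)mx^2.$$

Therefore $E\Gamma_n\ge c(\phi)\sqrt\ell/x\ge c(\phi)\{\Delta/(2a)\}^{1/(2-q)}$. This is at least 2 when $M_0$ is small. □

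### S.6. Proof of Proposition A.1

For $r\in\{q,\mu\}$, put

$$\tau_r=(\lambda_nn^{-r/2})^{1/(2-r)}=\sqrt n(\lambda_n/n)^{1/(2-r)}.$$

Since $V_j\le Cn^{\mu/2}$, we have $Q(x1_k)\ge c\lambda_nn^{-\mu/2}x^\mu$ for $x\le\sqrt n$. By (2.2) and (2.3),

$$t_*\ge c\min(\sqrt n,\tau_\mu),\qquad t_k\ge c\tau_q\ \text{ if $k$ lies in a null group}. \tag{S.10}$$

(a) The assumptions give $d/\rho_n=o(\tau_\mu^2)$. Since $\rho_n\le1$, they also give $G=o(\tau_\mu)$. As $g_k\ge c\tau_\mu^{2-\mu}|\theta_{0k}|^{\mu-1}$, it follows that $\tau_\mu=o(\theta_*)$.

Now $\theta_*=O(\sqrt n)$, so (S.10) gives $t_*\ge c\tau_\mu$. Thus $d/\rho_n=o(\min(t_*^2,\theta_*^2))$. With $\kappa\ge\rho_n$, this proves B1 and $T_n\to0$.

For the comparison with Chen et al. (2016), the Cauchy–Schwarz inequality gives $G^2\le c_n^*\lambda_n^2\eta_n^2/(n\sigma^2)$, where

$$\eta_n^2=\sum_{j\le J_1}c_j^2\|\beta_{0A_j}\|_\mu^{2\mu(\gamma-1)}\sum_{k\in A_j\cap S}|\beta_{0k}|^{2\mu-2}.$$

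Their A2 requires $\lambda_n^2\eta_n^2=O(n\rho_nd)$. Their A3$^*$ is our second assumption with its left side divided by $\lambda_{\max}(Z'Z)\ge1$.

(b) Here $G\le C\lambda_n\sqrt{s/n}$, $p_0\le C\lambda_ns$ and $\theta_*\asymp\sqrt n$. Let $u$ be feasible in (A.1), and put $v=u/\sqrt n$.

The function $f(R)=\min(R,R^\gamma)$ is increasing and subadditive, and $Q_j(u_N)\ge c\lambda_nf(R_j(v_N))$. Hence

$$f(\|v_N\|_\mu^\mu)\le CC_ns\min(\|v_S\|,1).$$

It follows that $\|v_N\|_\mu^\mu\le(CC_ns)^{1/\gamma}\min(\|v_S\|,1)$. Since $\min(x,1)\le x^\mu$, we get $\|u_N\|_\mu\le(CC_ns)^{1/q}\|u_S\|$.

After removal of its $m=m_n-s$ largest entries, $u_N$ has $\ell_1$ norm at most $m^{1-1/\mu}\|u_N\|_\mu$. Therefore

$$\|Zu\|\ge\{\phi_-(m_n)^{1/2}-m^{1-1/\mu}(CC_ns)^{1/q}\}\|u_S\|.$$

If $C_n$ diverges slowly enough, $\kappa$ is bounded away from zero. The remaining parts of B1 follow from (S.10) and the assumed growth rates. □

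### S.7. Proof of Theorem A.6

Under B3, $G\asymp\lambda_n/\sqrt n$ and $a_jV_j^\gamma\asymp\lambda_n$ for $j\le J_1$. Proposition A.1(b) gives B1 whenever $\lambda_n=o(n)$. By (S.10), B2 holds if also $\lambda_n/n^{\mu/2}\to\infty$ and $\log d\le n$.

Under B4, with $\lambda_n=o(n)$,

$$\chi(q)t_k^{2-q}=a_j\ \text{ in a null group }j,\qquad \chi(\mu)t_k^{2-\mu}\sim\gamma a_jV_j^{\gamma-1}\ \text{ in a mixed group }j. \tag{S.11}$$

The first relation is (2.3). For the second, the bound $Q(x1_k)\le\gamma a_jV_j^{\gamma-1}x^\mu$ gives $t_k=o(\sqrt n)$. Only $x\le2t_k+1$ matters in (2.2). On that range $x^\mu=o(V_j)$, so the bound is an asymptotic equality.

*Sufficiency in* (a) *and* (b). Take $\lambda_n=\epsilon_n\sqrt n$, with $\epsilon_n\to0$ sufficiently slowly. Then

$$\tau_r^2=\epsilon_n^{2/(2-r)}n^{(1-r)/(2-r)}.$$

Since $G\to0$, Theorem A.5 reduces the claim to $P(\mathcal E_n)\to1$. In (a), (S.10) gives $T_n\le C(d_0/\tau_q^2+d_1/\tau_\mu^2)\to0$, and Theorem A.2 applies.

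In (b), $\max_j\Delta_j/a_j\to0$. If a mixed group has $K_j>n$, the assumption on $\Delta_j$ gives

$$\ell_j=o(n^{1-1/\{\gamma(2-\mu)\}})=o(n^{(1-\mu)/(2-\mu)}).$$

As $J_1$ is fixed, $\log(1+d_1)=o(n^{(1-\mu)/(2-\mu)})$ in all cases. Considering $i\le d_1$ and $i>d_1$ separately gives

$$\Psi_n\le C\max\{\sqrt{\log(1+d_1)}/\tau_\mu,\ \sqrt{\log d}/\tau_q\}\to0.$$

Theorem A.3 applies.

*Necessity in* (a) *and* (b). Suppose that the oracle property holds. Then $\hat\beta_S$ is consistent, and (S.5) forces $G\to0$. Thus $\lambda_n=o(\sqrt n)$, B1 holds, and $\tau_r^2=o(n^{(1-r)/(2-r)})$.

In (a), $\upsilon_n$ is bounded away from zero, so Theorem A.2 forces $T_n\to0$. By (S.11), $T_n\asymp d_0/\tau_q^2+d_1/\tau_\mu^2$. Both conditions follow.

In (b), we have $\|w_k\|^2\ge1/\phi$. So (S.2) and Theorem A.1 force $t_*\to\infty$. Apply Theorem A.4(a) along subsequences, with $\min(m_n,\lfloor t_*\rfloor)$ in place of $m_n$. It gives $\limsup\Psi_n\le1$, and hence

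$$\log|N|=O(\max_kt_k^2)=O(\tau_q^2).$$

This is the first condition. Theorem A.4(b), again along subsequences, then gives $\max_j\Delta_j=O(\lambda_nn^{-q/2})=o(n^{(1-q)/2})$.

*Part* (c). Take $\lambda_n=\epsilon_nn$, with $\epsilon_n\to0$ sufficiently slowly. By (S.10), $\Psi_n\to0$. Also

$$\Delta_j\le n^{1-\gamma}(1+\log d)^{\gamma-q/2}=o(n^{1-q/2}),$$

so $\max_j\Delta_j/a_j\to0$. Theorem A.3 applies.

*Part* (d). Divide $N$ into at most $J_1+1$ classes: the variables in null groups, and the irrelevant variables of each mixed group. The threshold is constant on each class. Among the $i$ smallest thresholds, some class contributes at least $i/(J_1+1)$. Since $t_*\to\infty$,

$$\Psi_n=\max_{\text{classes}}\frac{\sqrt{2\log(\text{class size})}}{\text{class threshold}}+o(1).$$

By (S.11), each ratio equals $\{1+o(1)\}(\lambda^\circ/\lambda_n)^{1/(2-r)}$. Here $\lambda^\circ$ is the corresponding term in the definition of $\lambda_n^*$, with $r=q$ for the null class and $r=\mu$ otherwise. The assumptions give $\max_j\Delta_j/a_j\to0$. Theorem A.3 and Theorem A.4(a), applied as above, give the two conclusions. □
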